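# Almost Global Stability of Complex Droop Control With a Single Voltage-Regulating Converter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies islanded power systems under complex droop control in which only one converter regulates its voltage amplitude. The network is static and the loads are constant impedances. We ask when every trajectory reaches one linearly stable synchronous steady state, apart from a zero-measure set that collapses to zero voltage. Barring a marginal case, this holds for arbitrarily large regulation gains if and only if two conditions are met: the other converters are stable with the regulator's terminal grounded, and one scalar Nyquist curve meets the real axis exactly once, transversally. It then holds for every gain at which a synchronous steady state exists. The criterion allows arbitrary setpoints and needs no bound on the algebraic connectivity. For a connected network, let $\psi<\pi/2$ bound the impedance-angle mismatch plus twice the steady-state phase spread. The criterion is met whenever the regulator's share of the total droop capacity exceeds $\tan^2(\psi/2)$, and no smaller threshold suffices for all networks.

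## I. Introduction

As converters take over from synchronous machines, grid-forming controls must establish both frequency and voltage. A useful guarantee for such controls should cover large disturbances, and it should survive when the network is large or contains weak lines.

Dispatchable virtual oscillator control (dVOC) is almost globally stable for consistent setpoints and uniform $r/\ell$ ratios under the conditions of [2]–[4]. It is equivalent to a complex droop control, whose linear part achieves complex-frequency synchronization [5]. He, Häberle, Subotić, and Dörfler [1] used this to treat drooped steady states and non-uniform networks. Their voltage setpoints must be proportional to the moduli of the entries of a dominant eigenvector. All of [1]–[4] also bound the voltage regulation gain in terms of the algebraic connectivity. Recent results on identical Stuart–Landau oscillators either keep a connectivity bound [8] or restrict the initial state [9]. The global results in [6], [7] rely on a connection to a stiff grid.

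The analysis in [1] suggests a question. Complex-frequency synchronization already fixes all voltage ratios, so only one common amplitude remains to be regulated. The eigenvector condition makes $N$ regulators agree on this one number. *Is one regulator enough, and does its gain still have to be small?*

In this letter, we answer this question for the stability notion of Definition 1, in which the only exceptional trajectories are those that collapse. Theorem 1 characterizes, outside a marginal case, the systems with one regulator that need no gain limit. Theorem 2 turns this into an explicit inequality under an angle condition. The inequality is sharp, and it does not involve the topology or the line strengths. We are not aware of an earlier necessary and sufficient condition for global behavior in an islanded dVOC network. The price is that one converter absorbs the whole (rotated) reactive-power mismatch.

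The tools are classical. Reading steady oscillations and their local stability from an impedance locus goes back to Kurokawa [10]. We use Popov and Zames–Falb multipliers [11], [12], as in frequency-domain tests for convergence to sets of equilibria [13]. Stan and Sepulchre [14] used such multipliers to obtain almost globally stable oscillations near a bifurcation. Here they are applied in the frame rotating at the drooped frequency, where the Popov test turns out to be exact.

Section II states the problem, Section III solves it, Section IV gives examples, and Section V concludes. Two lemmas are proved in the Appendix.

*Notation:* We write $\Re$, $\Im$, $\overline{(\cdot)}$, $(\cdot)^{\mathsf T}$, and $(\cdot)^{\mathsf H}$ for the real part, imaginary part, conjugate, transpose, and Hermitian transpose. The first unit vector is $e_1$, and $\mathbf 1$ is the all-ones vector. For a rational function $h$, we set $h^*(s):=\overline{h(\bar s)}$. A matrix is Hurwitz if all its eigenvalues have negative real part. The norm of $L^2(\mathbb R)$ is $\|\cdot\|_2$, and a hat denotes the unitary Fourier transform.

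## II. Modeling and Stability Problem Statement

### A. Power Network

As in [1], we consider a balanced static network with constant-impedance loads, Kron-reduced to $N\ge2$ converter nodes. Shunts are absorbed into the power setpoints. The voltages $v\in\mathbb C^N$ and output currents $i_o$ satisfy $i_o=Yv$, where $Y$ is complex symmetric with zero row sums. The admittance of branch $\{k,l\}$ is $y_{kl}:=-Y_{kl}$.

### B. Complex Droop Control With One Voltage Regulator

Converter $k$ obeys

$$\dot v_k=j\omega_0v_k+\eta_ke^{j\varphi}\big(\bar\varsigma_k^\star v_k-i_{o,k}\big)+\eta_k\alpha_k\Big(1-\frac{|v_k|^2}{v_k^{\star2}}\Big)v_k. \tag{1}$$

Here $\bar\varsigma_k^\star=(p_k^\star-jq_k^\star)/v_k^{\star2}$ is the normalized power setpoint, $\varphi$ is the rotation angle, $\eta_k>0$ is the droop gain, and $\alpha_k\ge0$ is the voltage regulation gain. The choice $\alpha_k=0$ is the amplitude-following mode of [6].

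Except in Proposition 3, we take $\alpha_1=\alpha>0$ and $\alpha_2=\dots=\alpha_N=0$. All converters still droop their frequency, and no communication is used. With $K:=\operatorname{diag}(\bar\varsigma_k^\star)$, the system is

$$\dot v=Av+\eta_1\alpha\Big(1-\frac{|v_1|^2}{v_1^{\star2}}\Big)v_1e_1,\qquad A:=j\omega_0I+\operatorname{diag}(\eta_k)\,e^{j\varphi}(K-Y). \tag{2}$$

### C. Statement of the Stability Problem

A *synchronous steady state* is a nonzero solution $e^{j\omega t}v^0$ with $\omega\in\mathbb R$. We identify it with the circle $\mathcal T=\{e^{j\theta}v^0:\theta\in\mathbb R\}$. It is *linearly stable* if its linearization in the rotating frame has a simple zero eigenvalue and all other eigenvalues have negative real part. The zero eigenvalue reflects the rotational symmetry, and $\mathcal T$ is then locally exponentially stable.

**Definition 1.** The system is *strictly almost globally stable* if it has a synchronous steady state $\mathcal T$ such that

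1. $\mathcal T$ is linearly stable;
2. every trajectory converges to $\mathcal T$ or to the origin;
3. the initial states that converge to the origin have measure zero.

Items 2 and 3 are the conclusions reached in the proof of [1, Thm. 2]. The definition implies almost global asymptotic stability, and it also excludes unstable spurious steady states. We seek the systems (2) that have this property with no upper limit on $\alpha$.

## III. Stability Analysis

Write $v=(v_1,z)$ with $z\in\mathbb C^{N-1}$, and define

$$A=\begin{bmatrix}A_{11}&c^{\mathsf T}\\ b&F\end{bmatrix},\qquad H(s):=s-A_{11}-c^{\mathsf T}(sI-F)^{-1}b=\frac{\det(sI-A)}{\det(sI-F)}.$$

The matrix $F$ describes converters $2,\dots,N$ with terminal 1 grounded. Neither $F$ nor $H$ depends on $\alpha$. The *marginal case* is the one in which $F$ has an eigenvalue on the imaginary axis.

### A. Existence of Synchronous Steady States

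Outside the marginal case, call $\omega_s\in\mathbb R$ a *crossing* if $\kappa:=H(j\omega_s)$ is real. Its *voltage profile* is $\phi:=\big(1,(j\omega_sI-F)^{-1}b\big)$.

**Proposition 1.** *Exclude the marginal case. There are at least one and at most $2N-1$ crossings. The synchronous steady states of (2) correspond one-to-one to the crossings with $\kappa<\eta_1\alpha$. They have frequency $\omega_s$ and are given by*

$$\mathcal T=\Big\{\zeta\phi:\ |\zeta|=v_1^\star\sqrt{1-\kappa/(\eta_1\alpha)}\Big\}. \tag{3}$$

*Proof.* The crossings are the real roots of $\Im\big[\det(j\omega I-A)\,\overline{\det(j\omega I-F)}\big]$, a real polynomial with leading term $\omega^{2N-1}$. At a synchronous steady state of frequency $\omega$, the last $N-1$ rows of (2) read $z=(j\omega I-F)^{-1}bv_1$, so $v_1\neq0$. The first row then reads $H(j\omega)=\eta_1\alpha(1-|v_1|^2/v_1^{\star2})$. These two equations are also sufficient. ∎

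For a given crossing, set

$$h(s):=H(s+j\omega_s)-\kappa,\qquad g(s):=h(s)/s,\qquad a:=\eta_1\alpha-\kappa.$$

Since $h(0)=0$, the function $g$ is continuous on the imaginary axis, and it tends to $1$ at infinity. In the frame rotating at $\omega_s$, system (2) becomes

$$\dot v=Mv+\big(a-\mu|v_1|^2\big)v_1e_1, \tag{4}$$

where $M:=A-j\omega_sI+\kappa e_1e_1^{\mathsf T}$ and $\mu:=\eta_1\alpha/v_1^{\star2}$. Note that $M\phi=0$. Put $F_s:=F-j\omega_sI$ and $p(s):=\det(sI-F_s)$.

If $a>0$, the linearization of (4) at the point of $\mathcal T$ with $v_1>0$ is $\dot\xi=M\xi-a(\xi_1+\bar\xi_1)e_1$. Treat $\xi$ and $\bar\xi$ as independent variables and eliminate the last $N-1$ entries of each. The characteristic polynomial is

$$\Delta_a=pp^*\det\begin{bmatrix}h+a&a\\a&h^*+a\end{bmatrix}=s\,pp^*\big[s\,gg^*+a(g+g^*)\big]. \tag{5}$$

### B. Exact Condition for Stability

**Condition 1.** The matrix $F$ is Hurwitz. The function $\omega\mapsto\Im H(j\omega)$ has exactly one real zero $\omega_s$, and this zero is simple.

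The first requirement says that the non-regulating converters cannot excite themselves. By Proposition 1, the second says that raising the gain never creates another steady state, and that the existing one is nondegenerate. The next theorem shows that these requirements also rule out sustained beats, persistent pole slipping, and chaos.

**Theorem 1.** *Exclude the marginal case. For arbitrary setpoints, the following are equivalent.*

*(a) Condition 1 holds.*

*(b) System (2) is strictly almost globally stable for every $\alpha>0$ at which it has a synchronous steady state.*

*(c) System (2) is strictly almost globally stable for an unbounded set of gains $\alpha$.*

*In this case, let $\kappa=H(j\omega_s)$. If $\eta_1\alpha>\kappa$, the attracting set is (3). If $0<\eta_1\alpha\le\kappa$, every trajectory converges to the origin.*

*Proof.* Assume (a). We have

$$\Re g(j\nu)=\frac{\Im H(j\omega_s+j\nu)}{\nu}\quad(\nu\ne0),\qquad \Re g(0)=\frac{d}{d\omega}\Im H(j\omega)\Big|_{\omega=\omega_s}. \tag{6}$$

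This continuous function never vanishes and tends to $1$, so it is positive. Lemma 2 in the Appendix applies with $\tau=0$ for every $\alpha>0$. This proves (b) and the last two claims.

Statement (b) implies (c) by Proposition 1.

Assume (c). If $F$ were not Hurwitz, Lemma 1 would give unbounded trajectories. If there were two crossings, Proposition 1 would give two synchronous steady states for all large $\alpha$, contrary to item 2 of Definition 1. Finally, by (5), the zero eigenvalue is simple only if $\Re g(0)\neq0$. By (6), the crossing is therefore simple. ∎

**Remark 1.** Proposition 1, Theorem 1, and both lemmas hold for any complex matrix $A$, since their proofs use no further structure. Line dynamics, filters, and inner loops may thus be included in $z$, provided that they are complex-linear and the regulator acts on its own reference voltage $v_1$. No time-scale separation is needed.

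### C. Parametric Conditions for Stability

We return to the static network and use physical quantities only.

**Condition 2.** The reduced network is connected, and $|\arg(e^{j\varphi}y_{kl})|\le\bar\beta$ on every branch. There are $\omega_s,\kappa\in\mathbb R$ and a vector $\phi$ with nonzero entries $\phi_k=|\phi_k|e^{j\theta_k}$, normalized by $|\phi_1|=1$ and $\theta_1=0$, such that

$$(A+\kappa e_1e_1^{\mathsf T})\phi=j\omega_s\phi \tag{7}$$

and $|\theta_k-\theta_l|\le\bar\delta$ for all $k,l$. Moreover, $\psi:=\bar\beta+2\bar\delta<\pi/2$.

For $\varphi=\pi/2$, equation (7) is a power flow in which the active-power mismatch is shared by droop and converter 1 is the reactive slack. Consistent setpoints give $\omega_s=\omega_0$ and $\kappa=0$, but consistency is not required. The phase bound is imposed on one solution of (7), and uniqueness is not assumed.

Define

$$m_k:=\frac{|\phi_k|^2}{\eta_k},\qquad m:=\sum_km_k,\qquad f:=\frac{m_1}{m}.$$

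We call $f$ the regulator's *share* of the droop capacity. For equal voltage amplitudes and droop gains inversely proportional to ratings, it is the regulator's fraction of the total rating. Let $R$ be the largest effective resistance between node 1 and another node in the resistor network with conductances $|y_{kl}\phi_k\phi_l|$.

**Theorem 2.** *Under Condition 2, $F$ is Hurwitz and the following hold.*

*(a) If*

$$f>\tan^2(\psi/2), \tag{8}$$

*then Condition 1 holds. Hence (2) is strictly almost globally stable for every $\alpha>\max\{0,\kappa/\eta_1\}$.*

*(b) For any share $f$, system (2) is strictly almost globally stable if*

$$0<(\alpha-\kappa/\eta_1)\,R<\cos(2\bar\delta)\cos(\bar\beta+4\bar\delta). \tag{9}$$

*Proof.* By (7), $M\phi=0$. Therefore

$$\operatorname{diag}(\phi_k/\eta_k)\,(sI-M)\operatorname{diag}(\phi_k)=sD+L,$$

where $D=\operatorname{diag}(d_k)$ with $d_k=m_ke^{2j\theta_k}$, and $L$ is the symmetric Laplacian with complex weights $\ell_{kl}=e^{j\varphi}y_{kl}\phi_k\phi_l$. Let $\theta_-\le0\le\theta_+$ be the smallest and largest phases. Then

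$$\arg d_k\in[2\theta_-,2\theta_+],\qquad \arg\ell_{kl}\in[2\theta_--\bar\beta,\,2\theta_++\bar\beta]. \tag{10}$$

Both intervals have length less than $\pi$. Also, $x^{\mathsf H}Lx=\sum_{\{k,l\}}\ell_{kl}|x_k-x_l|^2$.

If $s$ is an eigenvalue of $F_s$, there is $x\neq0$ with $x_1=0$ and $s\,x^{\mathsf H}Dx=-x^{\mathsf H}Lx$. By (10) and connectedness, both forms are nonzero and $|\arg(-s)|\le\psi<\pi/2$. Hence $F$ is Hurwitz, and (7) shows that $\omega_s$ is a crossing with value $\kappa$ and profile $\phi$.

For $\nu\in\mathbb R$, let $x:=\operatorname{diag}(\phi_k)^{-1}\big(1,(j\nu I-F_s)^{-1}b\big)$, and evaluate $h$ and $g$ at $j\nu$. Then $x_1=1$ and $(j\nu D+L)x=m_1h\,e_1$. Multiplying by $\mathbf 1^{\mathsf T}$ and by $x^{\mathsf H}$ gives

$$m_1g=\sum_kd_kx_k,\qquad m_1h=j\nu\sum_kd_k|x_k|^2+x^{\mathsf H}Lx. \tag{11}$$

Conjugating (11) reverses the sign of $\nu$ and of all angles, and leaves $\Re g$ and $\Re h$ unchanged. It thus suffices to derive the uniform lower bounds below for $\nu>0$. They extend to $\nu=0$ by continuity.

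(a) Let $\gamma:=\bar\beta-2\theta_-\in[0,\psi]$. By (10), $\Im(e^{j\gamma}\ell_{kl})\ge0$ on every branch. Since $h=j\nu g$, (11) yields

$$\Re\Big[e^{j\gamma}\sum_{k\ge2}d_k\big(x_k-|x_k|^2\big)\Big]=\frac{\Im\big(e^{j\gamma}x^{\mathsf H}Lx\big)}{\nu}\ge0 .$$

Subtract this quantity from $m_1\Re g$. Using $|1-e^{j\gamma}|\le2\sin(\psi/2)$ and $\gamma+2\theta_k\in[0,\psi]$, we obtain

$$\begin{aligned}m_1\Re g&\ge m_1+\sum_{k\ge2}\Big(\Re\big[(1-e^{j\gamma})d_kx_k\big]+m_k\cos(\gamma+2\theta_k)|x_k|^2\Big)\\&\ge m_1+\sum_{k\ge2}m_k\Big(\cos\psi\,|x_k|^2-2\sin(\psi/2)\,|x_k|\Big)\\&\ge m\Big(f-(1-f)\frac{\sin^2(\psi/2)}{\cos\psi}\Big).\end{aligned} \tag{12}$$

Because $\cos\psi+\sin^2(\psi/2)=\cos^2(\psi/2)$, the last expression is positive exactly when (8) holds. By (6), Condition 1 follows, and Theorem 1 applies.

(b) Inequality (9) and $\psi<\pi/2$ force $\bar\beta+4\bar\delta<\pi/2$. As these inequalities are strict, we may assume $\bar\delta>0$. Let $E:=\sum_{\{k,l\}}|\ell_{kl}||x_k-x_l|^2$.

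Multiply the second identity in (11) by $e^{-2j\bar\delta}$ and take real parts. We have $\Re(je^{-2j\bar\delta}d_k)\ge0$ and $|\arg(e^{-2j\bar\delta}\ell_{kl})|\le\bar\beta+4\bar\delta$. With $\Im h=\nu\Re g$, this gives

$$m_1\big(\Re h+\tan(2\bar\delta)\,|\nu|\,\Re g\big)\ge\frac{\cos(\bar\beta+4\bar\delta)}{\cos2\bar\delta}\,E. \tag{13}$$

Dirichlet's principle for effective resistance gives $|x_k-1|^2\le RE$. The first identity in (11) then implies

$$m_1\Re g\ge m\big(\cos2\bar\delta-\sqrt{RE}\big)\ge\frac m2\Big(\cos2\bar\delta-\frac{RE}{\cos2\bar\delta}\Big). \tag{14}$$

Choose $\tau:=mR/\big(2\cos(\bar\beta+4\bar\delta)\big)$ and $T:=\tau\tan2\bar\delta$. Adding $\tau$ times (13) to (14) cancels $E$. Since $m_1a=\alpha-\kappa/\eta_1$,

$$m_1\big[(1+T|\nu|)\Re g+\tau(\Re h-a)\big]\ge\frac m2\Big(\cos2\bar\delta-\frac{(\alpha-\kappa/\eta_1)R}{\cos(\bar\beta+4\bar\delta)}\Big)>0 .$$

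Lemma 2 completes the proof. ∎

Inequality (8) contains neither the line strengths nor the regulation gain. Loading enters only through the steady-state profile. If the regulator is too small for (8), then (9) still gives a range of gains, set by its electrical distance to the other converters.

### D. Sharpness of the Conditions

**Proposition 2.** *Let $\bar\beta,\bar\delta\ge0$ and $0<\psi<\pi/2$. Each of the following occurs in a resistive-inductive network that satisfies Condition 2 with $\kappa=0$.*

*(a) For any given share $0<f<\tan^2(\psi/2)$, there are at least three synchronous steady states for all large $\alpha$.*

*(b) If $\bar\delta=0$, then for any given value $\alpha R>\cos\bar\beta$ there is a second synchronous steady state.*

*(c) If $\bar\delta=0$, there is a second, linearly stable synchronous steady state for all large $\alpha$.*

Thus, for Definition 1, the threshold in (8) is optimal, and so is the bound in (9) when $\bar\delta=0<\bar\beta$. By (c), Condition 2 alone does not even imply almost global stability of the given steady state in the usual sense.

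*Proof.* Take $\varphi=\pi/2-\bar\beta$, so that all branches below are resistive-inductive. Take $|\phi_k|=1$, $\eta_k=1/m_k$, and $\bar\varsigma_k^\star=(Y\phi)_k/\phi_k$. Then (7) holds with $\omega_s=\omega_0$ and $\kappa=0$. We locate further crossings by their offset $\nu$ from $\omega_0$.

(a) Use the path 1–2–3–4 with phases $(0,-\bar\delta,-\bar\delta,0)$ and weights $(m_k)=(f,\epsilon,\epsilon,1-f-2\epsilon)$. Let $e^{j\varphi}y_{12}=e^{j\varphi}y_{34}=1/\epsilon$ and $e^{j\varphi}y_{23}=e^{-j\bar\beta}$, so that $\ell_{23}=e^{-j\psi}$. Series and parallel reduction of $sD+L$ shows that, as $\epsilon\to0$,

$$m_1g(j\nu)\to f+\frac{1-f}{1+j\nu(1-f)e^{j\psi}} .$$

At $\nu=\cot(\psi/2)/(1-f)$, the real part of this limit is $f-(1-f)\sin^2(\psi/2)/\cos\psi<0$. On the other hand, $\Re g$ is positive at infinity, and $m_1\Re g(0)=\sum_km_k\cos2\theta_k>0$. For small $\epsilon$ there are thus two further crossings, and Proposition 1 applies.

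(b) Use two nodes with $\phi=\mathbf 1$, $\ell_{12}=e^{-j\bar\beta}$, and $m_1=1$, so that $R=1$. As $m_2\to\infty$, $h(j\nu)\to j\nu+e^{-j\bar\beta}$ locally uniformly for $\nu\neq0$. Hence there is a crossing near $\nu=\sin\bar\beta$ whose value tends to $\cos\bar\beta<\alpha$.

(c) Fix $\beta\in(0,\bar\beta]$ with $2\beta<\arctan(1/7)$. Put $\sigma:=\tfrac12\sin\beta$ and $\ell:=e^{-j\beta}$. Use three nodes with $\phi=\mathbf 1$, $(m_k)=(\sigma,2\sigma,1/\epsilon)$, and the two branches $\ell_{12}=2\sigma$ and $\ell_{13}=\ell$. Then

$$m_1h(s)=\sigma s+\frac{2\sigma s}{s+1}+\ell-\frac{\epsilon\ell^2}{s+\epsilon\ell}. \tag{15}$$

At $\epsilon=0$, $\Im h(j\nu)$ has a simple zero at $\nu=1$. It persists as a crossing $\nu_\epsilon\to1$.

Let $\tilde h(s):=h(s+j\nu_\epsilon)-h(j\nu_\epsilon)$ and $\tilde p(s):=p(s+j\nu_\epsilon)$, and apply (5) at this crossing. As $\alpha\to\infty$, one eigenvalue tends to $-\infty$. The other five tend to the roots of the real polynomial $\tilde p\tilde p^*(\tilde h+\tilde h^*)$. At $\epsilon=0$,

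$$m_1(\tilde h+\tilde h^*)=S(s):=\frac{2\sigma s(s+1)(s+2)}{s^2+2s+2},$$

and the five roots are $0,-1,-2,\pm j$. The root $0$ is fixed by symmetry. By (15), the root near $-j$ is

$$-j\nu_\epsilon+\epsilon\big(\ell^2/S(-j)-\ell\big)+o(\epsilon),\qquad \frac1{S(-j)}=\frac{-1+7j}{20\sigma}.$$

Its real part is $\epsilon\big[(7\sin2\beta-\cos2\beta)/(20\sigma)-\cos\beta\big]+o(\epsilon)$, which is negative for small $\epsilon>0$. The root near $j$ is its conjugate. Fix such an $\epsilon$ and take $\alpha$ large. ∎

The next result shows that Theorem 1 is particular to a single regulator. It is an instance of the usual topological obstruction to global stabilization on a circle [15].

**Proposition 3.** *In (1), let $\alpha_k=\alpha$ for $k\le r$ and $\alpha_k=0$ for $k>r$, where $r\ge2$. Suppose that the block of $A$ indexed by $k>r$ is Hurwitz or empty. Then strict almost global stability fails for all large $\alpha$.*

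*Proof.* Let $z$ collect the voltages with $k>r$, and let $z^{\mathsf H}Pz$ be a strict quadratic Lyapunov function for that block. Consider the compact set

$$\big\{v:\ v_k^\star/2\le|v_k|\le2v_k^\star\ \text{for }k\le r,\quad z^{\mathsf H}Pz\le C\big\}.$$

If first $C$ and then $\alpha$ are chosen large, the vector field points inward, so the set is forward invariant. It contains the loop $v_1=v_1^\star e^{j\vartheta}$, $v_k=v_k^\star$ for $2\le k\le r$, $z=0$, along which $v_1/v_2$ winds once around zero. The flow preserves this winding number.

Under Definition 1, the whole loop would converge to $\mathcal T$. The convergence would be uniform, by compactness and local stability. But $v_1/v_2$ is a nonzero constant on $\mathcal T$, a contradiction. ∎

## IV. Case Studies

The following cases are evaluated in closed form.

*Ring network.* Take $N\ge5$ identical unloaded converters on a ring with $e^{j\varphi}y_{kl}=w>0$. If all of them regulate, [1] requires $\alpha<4w\sin^2(\pi/N)$, which vanishes as the ring grows. Above this value the twisted steady state $v_k\propto e^{2\pi jk/N}$ exists, and it is stable for large $\alpha$ [8, Thm. 2]. If only one converter regulates, then $\psi=0$. Theorem 2(a) gives strict almost global stability for every $N$ and every $\alpha>0$, at the same operating point.

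*Inconsistent setpoints.* Take two converters with droop gain $\eta$, $e^{j\varphi}y_{12}=w>0$, and $e^{j\varphi}\bar\varsigma_k^\star=\sigma_k^\star+j\rho_k^\star$. Then $F$ is Hurwitz exactly when $\sigma_2^\star<w$. With $u=(\omega-\omega_0)/\eta-\rho_2^\star$,

$$\frac{\Im H(j\omega)}{\eta}=u+\frac{w^2u}{u^2+(w-\sigma_2^\star)^2}+\rho_2^\star-\rho_1^\star .$$

The smallest slope in $u$ is $1-w^2/\big(8(w-\sigma_2^\star)^2\big)$. Hence Condition 1 holds for all rotated active-power setpoints $\rho_1^\star,\rho_2^\star$ if and only if $\sigma_2^\star<(1-1/\sqrt8)\,w$.

*Size of the regulator.* The table evaluates (8). Its last row assumes equal droop gains and equal voltage amplitudes, so that $f=1/N$.

| $\psi=\bar\beta+2\bar\delta$ | $10^\circ$ | $20^\circ$ | $30^\circ$ | $45^\circ$ |
|---|---|---|---|---|
| Threshold share | 0.77% | 3.11% | 7.18% | 17.16% |
| Largest $N$ covered | 130 | 32 | 13 | 5 |

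## V. Conclusion

We studied complex droop control with a single voltage-regulating converter. Outside a marginal case, a Hurwitz test and a single Nyquist crossing are necessary and sufficient for strict almost global stability without a gain limit. Under Condition 2, a share above $\tan^2(\psi/2)$ guarantees both, and this threshold is optimal. Two questions remain open: the optimal share when unstable spurious steady states are tolerated, and the effect of current limits at the converter that carries the reactive-power mismatch.

## Appendix

**Lemma 1.** *Exclude the marginal case. If $F$ is Hurwitz, all trajectories of (2) are bounded. Otherwise, an open set of initial states has unbounded trajectories.*

*Proof.* The cubic term is dissipative, so solutions exist for all $t\ge0$. Split $F$ into its stable and antistable parts and solve a Lyapunov equation for each. After scaling, this gives a Hermitian $P$ with $F^{\mathsf H}P+PF\preceq-I$. It is positive definite if $F$ is Hurwitz, and it has a negative eigenvalue otherwise.

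For $U:=z^{\mathsf H}Pz+|v_1|^2$, Young's inequality gives positive constants $C_0,C_1,C_2$ such that

$$\dot U\le-\tfrac12\|z\|^2+C_0|v_1|^2-2\mu|v_1|^4\le C_1-\tfrac12\|v\|^2,\qquad |U|\le C_2\|v\|^2 .$$

If $P\succ0$, boundedness follows. Otherwise, the open set $\{U<-2C_2(C_1+1)\}$ is nonempty. On it $\dot U\le-1$, so it is forward invariant and $U\to-\infty$. ∎

**Lemma 2.** *Let $F$ be Hurwitz and fix a crossing. Suppose that there are $\tau\ge0$ and $T>0$ such that*

$$\Pi(\nu):=\Re g(j\nu)+\frac{\tau}{1+T|\nu|}\big(\Re h(j\nu)-a\big)>0\quad\text{for all }\nu\in\mathbb R. \tag{16}$$

*If $a\le0$, every trajectory of (2) converges to the origin. If $a>0$, system (2) is strictly almost globally stable with respect to (3).*

*Proof.* We work with (4), since the rotation preserves distances to $\mathcal T$ and to the origin. The function $\Pi$ is continuous and tends to $1$ at infinity, so $\Pi\ge\varepsilon$ for some $\varepsilon>0$. With $\chi(\nu):=\tau\nu^2/(1+T|\nu|)$,

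$$\nu^2\Pi(\nu)=\Re\big[(\chi(\nu)-j\nu)(h(j\nu)-a)\big]. \tag{17}$$

*Step 1: An integral estimate.* Let $u:\mathbb R\to\mathbb C$ be $C^1$ with compact support. Set $n:=\mu|u|^2u$ and

$$\tilde z(t):=\int_{-\infty}^te^{F_s(t-t')}b\,u(t')\,dt',\qquad \varrho:=\dot u-M_{11}u-c^{\mathsf T}\tilde z-au+n .$$

Then $\hat\varrho=(h(j\nu)-a)\hat u+\hat n$. By Plancherel's theorem,

$$\Re\int\overline{j\nu\hat u}\,\hat n\,d\nu=\int\frac d{dt}\frac{\mu|u|^4}4\,dt=0. \tag{18}$$

The map $u\mapsto\mu|u|^2u$ is the gradient of a convex function, so it is monotone. Apply monotonicity to $u(t)$ and $u(t-t')$ and integrate over $t$. This gives $\int(1-\cos\nu t')\,\Re(\bar{\hat u}\hat n)\,d\nu\ge0$ for every $t'$. The identities

$$\frac{\nu^2}{\nu^2+\lambda^2}=\int_0^\infty\lambda e^{-\lambda t'}(1-\cos\nu t')\,dt',\qquad \frac{\nu^2}{1+T|\nu|}=\frac2\pi\int_0^\infty\frac{\nu^2}{\nu^2+\lambda^2}\,\frac{T\lambda^2\,d\lambda}{1+T^2\lambda^2}$$

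express $\chi$ as a nonnegative mixture of these kernels. Since $\chi\le(\tau/T)|\nu|$, Fubini's theorem applies and yields

$$\int\chi\,\Re(\bar{\hat u}\hat n)\,d\nu\ge0. \tag{19}$$

Combining (17)–(19), we obtain

$$\varepsilon\|\dot u\|_2^2\le\Re\int\overline{(\chi+j\nu)\hat u}\,\hat\varrho\,d\nu\le(1+\tau/T)\,\|\dot u\|_2\|\varrho\|_2 . \tag{20}$$

*Step 2: Convergence.* Take a trajectory of (4), which is bounded by Lemma 1. For $t_1>1$, let $u$ be $v_1$ times a smooth cutoff with values in $[0,1]$. The cutoff equals $1$ on $[1,t_1]$, vanishes outside $[0,t_1+1]$, and has slope at most $2$ in modulus. The residual $\varrho$ vanishes for $t<0$, and it is bounded on the two transition intervals, uniformly in $t_1$. Elsewhere,

$$\varrho(t)=\begin{cases}c^{\mathsf T}e^{F_s(t-1)}\big(z(1)-\tilde z(1)\big),&1\le t\le t_1,\\ -c^{\mathsf T}e^{F_s(t-t_1-1)}\tilde z(t_1+1),&t\ge t_1+1.\end{cases}$$

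Since $\tilde z$ is bounded uniformly in $t_1$, so is $\|\varrho\|_2$. By (20), $\dot v_1\in L^2[1,\infty)$.

As $\ddot v_1$ is bounded, Barbalat's lemma gives $\dot v_1\to0$. From $\ddot z=F_s\dot z+b\dot v_1$ we get $\dot z\to0$. The limit set therefore consists of equilibria of (4). Since $h(0)=0$, these satisfy $v=v_1\phi$ and $(a-\mu|v_1|^2)v_1=0$. They are the origin and, if $a>0$, the points of $\mathcal T$. The limit set is connected, so the trajectory converges to one of the two. This settles the case $a\le0$. From now on, let $a>0$.

*Step 3: The origin.* For real $\rho\le a$, the matrix $M_\rho:=M+\rho e_1e_1^{\mathsf T}$ has characteristic polynomial $p(s)(h(s)-\rho)$. An eigenvalue $j\nu\neq0$ would give $h(j\nu)=\rho$, and then $\Pi(\nu)\le0$ by (17). Hence the only possible imaginary eigenvalue is $0$, at $\rho=0$.

We have $\Re g(0)=\Pi(0)+\tau a>0$. So this eigenvalue is simple, and it crosses the axis from left to right as $\rho/g(0)+O(\rho^2)$. As $\rho\to-\infty$, $N-1$ eigenvalues tend to those of $F_s$, and the last is $\rho+O(1)$. By continuity:

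- $M_\rho$ is Hurwitz for $\rho<0$;
- $M$ has a simple zero eigenvalue and $N-1$ stable ones;
- $M_a$ has one unstable eigenvalue and $N-1$ stable ones.

The matrix $M_a$ is the Jacobian of (4) at the origin. By the stable manifold theorem, the states converging to the origin form an immersed manifold of real codimension two, which has measure zero.

*Step 4: Linear stability.* Consider $\Delta_\rho$ from (5) for $0<\rho\le a$. Its root at zero is simple because $\Re g(0)>0$. Suppose that $j\nu\ne0$ is a root. Then there is $(\xi_+,\xi_-)\neq0$ with

$$h(j\nu)\xi_+=\overline{h(-j\nu)}\,\xi_-=-\rho(\xi_++\xi_-).$$

It follows that $h(j\nu)|\xi_+|^2+\overline{h(-j\nu)}|\xi_-|^2=-\rho|\xi_++\xi_-|^2$. By (17),

$$\nu^2\big(\Pi(\nu)|\xi_+|^2+\Pi(-\nu)|\xi_-|^2\big)=-\chi(\nu)\big(\rho|\xi_++\xi_-|^2+a|\xi_+|^2+a|\xi_-|^2\big)\le0,$$

contrary to (16). Thus the monic polynomial $\Delta_\rho/s$ has no imaginary root for $0<\rho\le a$.

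At $\rho=0$, Step 3 shows that $\Delta_\rho/s$ has $2N-2$ stable roots and a simple root at zero. For small $\rho>0$, the latter moves to $-2\rho\,\Re g(0)/|g(0)|^2+O(\rho^2)$. By continuity, all roots of $\Delta_a/s$ have negative real part. Hence $\mathcal T$ is linearly stable. ∎
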